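# Worst Case Rates for the FCH and CMVE Estimators of Multivariate Location and Dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Olive and Hawkins (2010) obtain $\sqrt n$ consistent outlier resistant estimators by running concentration to stage $k$ from two starts and keeping one of the two results. This paper finds how far that consistency extends. The data are elliptically contoured in fixed dimension $p\ge2$, with fourth moments and a positive density generator whose derivative is continuous and negative.

For fixed $k$, their CMVE estimator is $\sqrt n$ consistent, as they conjectured, but its uniform rate over dispersion matrices $\Sigma$ is exactly $n^{1/3}$. Without the monotonicity assumption the conjecture is false. Their FCH estimator is high breakdown and uniformly $\sqrt n$ consistent. Yet for fixed $k$, one outlier makes it inconsistent at every nonspherical $\Sigma$, and $k+2$ outliers make its affine invariant error unbounded over $\Sigma$. Against $1\le m=O(\sqrt n)$ outliers, the uniform $\sqrt n$ rate holds if and only if $k\ge m+\log n/(2\log(1/\rho))-O(1)$ for an explicit $\rho<1$, whatever rule chooses between the two results.

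KEY WORDS: concentration, cube root asymptotics, masking, uniform consistency.

## 1. INTRODUCTION

One way to build a practical robust estimator is to compute a consistent fit and a high breakdown fit, and let the data choose between them. Does the consistency survive a few outliers? Is it uniform in the parameters, as inference requires? If not, how much more computing is needed? This paper answers these questions for the estimators of Olive and Hawkins (2010), with lower bounds and matching upper bounds.

Fix $p\ge2$. The clean cases are $x_i=\mu+\Sigma^{1/2}z_i$, $i=1,\dots,n$, where the $z_i$ are iid from a distribution $P$ with density $g(\|z\|^2)$. An estimator $(T,C)$ of location and dispersion gives squared distances $D_i^2=(x_i-T)^TC^{-1}(x_i-T)$. A *concentration step* replaces $(T,C)$ by the sample mean and covariance matrix of the $c_n=n/2+O(1)$ cases with the smallest distances. Ties may be broken in any way.

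As in Olive and Hawkins (2010), the start has index $-1$ and the *attractor* is the iterate with index $k\ge0$. The DGK attractor of Devlin, Gnanadesikan and Kettenring (1981) starts from the mean and covariance matrix of all the cases. The median ball (MB) attractor of Olive (2004) starts from $(\mathrm{MED},I_p)$, where MED is the coordinatewise median.

A *two attractor estimator* chooses one of these attractors, $(T_A,C_A)$, by any rule, and reports

$$T_A\quad\text{and}\quad \frac{\mathrm{MED}(D_i^2(T_A,C_A))}{\chi^2_{p,0.5}}\,C_A. \tag{1}$$

Three rules have been proposed.

- MBA takes the attractor with the smaller determinant. This is the minimum covariance determinant (MCD) criterion.
- FCH first applies a *location test*. It takes MB if the DGK location is farther from MED than $\mathrm{MED}(\|x_i-\mathrm{MED}\|)$, and otherwise acts like MBA.
- CMVE applies the same test, but then compares the volumes of the two ellipsoids that cover $c_n$ cases. This is the minimum volume ellipsoid (MVE) criterion.

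A *reweighting step* computes the mean and covariance matrix of the $n'$ cases with $D_i^2\le\chi^2_{p,0.975}$ and rescales as in (1). Two such steps give RMBA, RFCH and RCMVE. The RMVN variant of RFCH uses $\min(0.4875n/n',0.995)$ in place of $0.5$ when it rescales after a reweighting step. A *reweighted version* below means either form.

To measure error, attach to $(T,C)$ the *parameter* $\theta=(t,S)$ defined by

$$t=\Sigma^{-1/2}(T-\mu),\qquad \Sigma^{-1/2}C\Sigma^{-1/2}=\alpha e^S,$$

where $\alpha>0$ and $S$ is symmetric with trace zero. With eigenvalues ordered as $\lambda_1\ge\dots\ge\lambda_p$, put $|S|=\lambda_1(S)-\lambda_p(S)$ and

$$L=|\theta|=\|t\|+|S|. \tag{2}$$

Thus $L$ is the Mahalanobis error of $T$ plus the log condition number of $C$ relative to $\Sigma$. It is affine invariant and ignores the scale of $C$.

Let $W$ range over all data sets obtained by replacing at most $m$ cases, and let

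$$\eta=n^{-1/2}+m/n.$$

For normal data in fixed dimension, $\eta$ is the usual minimax order under contamination. See Chen, Gao and Ren (2018). Suprema over $(\mu,\Sigma)$ are taken with the $z_i$ held fixed. Both $k$ and $m$ may depend on $n$ unless they are called fixed.

Table 1 summarizes the uniform results under assumption (E2) of Section 2, for $m=o(n)$. The constant $\rho$ is given by (3). Each term other than $n^{-1/2}$ or $\eta$ is attained whenever it is of larger order than that term.

**Table 1: Order of the Worst Case Error over $\mu$, $\Sigma$ and $W$**

| Outliers | MBA and FCH | CMVE |
|---|---|---|
| $m=0$ | $n^{-1/2}$ | $n^{-1/2}+\min(\rho^k,n^{-1/3})$ |
| $1\le m\le k$ | $\eta+\rho^{k-m}$ | $\eta+\rho^{k-m}$ |
| $m\ge k+2$ | $\infty$ | $\infty$ |

To our knowledge, the earlier consistency theory for these estimators concerns clean data from one fixed distribution, with $k$ fixed. See also Zhang, Olive and Ye (2012) and Olive (2017). That theory rests on Lopuhaä (1999), who showed that a reweighting step inherits the rate of its start. He and Portnoy (1992) did the same for regression. Our $\rho$ is a coefficient in Lopuhaä's expansion, which already suggests that DGK retains some of the sensitivity of the classical estimator. Johansen and Nielsen (2013) iterate a similar expansion in regression.

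Three other known ideas are used. The exponent $1/3$ for the exact MVE estimator comes from Davies (1992) and the method of Kim and Pollard (1990). Leeb and Pötscher (2005) explain how pointwise theory can mislead after a selection. Masking of moderate outliers by larger ones is classical; see Davies and Gather (1993).

Section 2 settles the two conjectures of Olive and Hawkins (2010). Section 3 finds uniform rates for clean data, and Section 4 finds the number of steps needed when outliers are present. Proofs are in the Appendix.

## 2. THEORY FOR A FIXED DISTRIBUTION

Assumption (E1) of Olive and Hawkins (2010) asks for a continuously differentiable $g$, finite fourth moments and a unique MCD functional. We mostly use the following stronger condition. It covers the normal distribution and $t$ distributions with more than four degrees of freedom.

**Assumption (E2):** $g$ is positive and continuously differentiable on $[0,\infty)$, $g'(u)<0$ for $u>0$, and $E\|z\|^4<\infty$.

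Let $U=\|z\|^2$ have density $h$ and median $u_0$. Define

$$h_0=h(u_0),\qquad \beta=-\frac{g'(u_0)}{g(u_0)},\qquad \rho=\frac{2u_0^2h_0}{(p+2)E[U\,1(U\le u_0)]}. \tag{3}$$

Under (E2), $0<\rho<1$. A concentration step multiplies a small error in shape by about $\rho$.

Olive and Hawkins conjectured that FCH is high breakdown, and that CMVE and its reweighted version are $\sqrt n$ consistent. The first conjecture needs little beyond their own determinant bound. The second depends on the assumptions.

**Theorem 1.** i) Let the clean data be in general position, and replace at most $\min(c_n,n-c_n)-p-1$ cases. Then $\|T_{FCH}\|$, $\lambda_1(C_{FCH})$ and $1/\lambda_p(C_{FCH})$ have bounds that depend neither on the outliers nor on $k$. Hence FCH is high breakdown.

ii) Assume (E2), and fix $k$, $\mu$ and $\Sigma$. For clean data, CMVE and RCMVE are $\sqrt n$ consistent estimators of $(\mu,u_0\Sigma/\chi^2_{p,0.5})$.

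iii) For each fixed $k$, there is a distribution satisfying (E1) at which CMVE and RCMVE are inconsistent for $(\mu,c\Sigma)$ for every $c>0$. Its generator can be taken uniformly as close to the normal generator as desired.

## 3. UNIFORM RATES FOR CLEAN DATA

Theorem 1 ii) holds for two different reasons. If $\Sigma$ is spherical, meaning a multiple of $I_p$, then both attractors are $\sqrt n$ consistent. Otherwise MB is biased and is eventually rejected. Between these cases lie nearly spherical matrices, for which the bias of MB exceeds $n^{-1/2}$ but may be too small for the criterion to detect.

**Theorem 2.** Assume (E2), let the data be clean, and put $r_n=\min(\rho^k,n^{-1/3})$.

i) MBA, FCH and their reweighted versions satisfy $\sup_{\mu,\Sigma}L=O_P(n^{-1/2})$.

ii) CMVE and RCMVE satisfy $\sup_{\mu,\Sigma}L=O_P(n^{-1/2}+r_n)$.

iii) Suppose $\sqrt n\,r_n\to\infty$. For each $\epsilon>0$ there are $c>0$ and matrices $\Sigma_n$ with bounded condition numbers such that CMVE and RCMVE satisfy

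$$\liminf_{n\to\infty} \Pr(L\ge cr_n)\ge 1/2-\epsilon.$$

iv) Fix $k$, and let $\Sigma_n=\exp(-n^{-1/3}A)$, where $A\ne0$ is symmetric with trace zero. Then $n^{1/3}\theta_{CMVE}$ converges in distribution to a law supported on the two points $0$ and $(0,\rho^{k+1}A)$. The second point has probability

$$\Phi\left(-\frac{\beta\sqrt{h_0}}2\,(u_0\rho^{k+1})^{3/2}\,\frac{E(y^TAy)^2}{\sqrt{E|y^TAy|}}\right), \tag{4}$$

where $y$ is uniform on the unit sphere and $\Phi$ is the standard normal distribution function.

Olive and Hawkins (2010, Section 2) argue that the theory of an algorithm is set by its attractors rather than by the estimator behind its criterion. For uniform rates the criterion does matter. FCH and CMVE have the same attractors, but for fixed $k$ their uniform rates are $n^{1/2}$ and $n^{1/3}$, those of the MCD and MVE estimators.

In particular, for fixed $k$, a confidence region $\{(\mu,\Sigma):L\le\epsilon_n\}$ built on CMVE with $\epsilon_n=o(n^{-1/3})$ has limiting worst case coverage at most $1/2$.

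**Example 1.** For bivariate normal data, $\rho=(\log2)^2/[2(1-\log2)]\approx0.783$. Take $A=b\rho^{-k-1}\mathrm{diag}(1,-1)$ with $b>0$. Then CMVE has error $L\approx2bn^{-1/3}$ with limiting probability about $\Phi(-0.128\,b^{3/2})$.

## 4. OUTLIER RESISTANCE

At a nonspherical distribution, the consistency of FCH comes entirely from DGK. One outlier can therefore spoil both choices.

**Theorem 3.** Assume (E2), and fix $\mu$ and a nonspherical $\Sigma$.

i) Replace $x_1$ by $\mu+n\Sigma^{1/2}e_1$, where $e_1=(1,0,\dots,0)^T$. There is $c>0$ such that every two attractor estimator, reweighted or not, has

$$L\ge c\rho^k-O_P(n^{-1/2}).$$

Thus for fixed $k$, one outlier makes MBA, FCH, CMVE, RFCH and RMVN inconsistent.

ii) If $m=o(n)$, then MBA, FCH and their reweighted versions satisfy $\sup_WL=O_P(\rho^k+\eta)$.

Olive and Hawkins (2010, Section 4) warn that when $\Sigma$ is ill conditioned, the median ball can contain cases with very large Mahalanobis distances. The next theorem measures the effect. In the worst case, each outlier cancels one concentration step.

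**Theorem 4.** Assume (E2) and $m=o(n)$. Consider any two attractor estimator.

i) If $0\le m\le k$, then $\sup_{\mu,\Sigma,W}L=O_P(\rho^{k-m}+\eta)$.

ii) If $1\le m\le k$, there are $c>0$, matrices $\Sigma_n$ and $m$ nonrandom outliers for which $L\ge c\rho^{k-m}-O_P(\eta)$.

iii) If $m\ge k+2$, then $\sup_{\mu,\Sigma,W}L=\infty$ with probability tending to one.

Parts i) and ii) also hold for the reweighted versions, and so does iii) if $m\ge k+4$.

**Example 2.** The lower bounds use $\mu=0$ and $\Sigma=\mathrm{diag}(\sigma^2,1,\dots,1)$, where $\sigma=1/(an^{m+1})$ and $a\ge1$. The first $m$ cases are replaced by $\Sigma^{1/2}b_j$, where

$$b_j=a\,n^je_1,\qquad j=1,\dots,m. \tag{5}$$

All of these outliers lie in the median ball. At each step the largest remaining outlier is removed, but it masks all the others. With $k=10$, twelve outliers make the worst case error of FCH infinite, however large the sample.

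**Corollary 1.** Assume (E2) and $1\le m=O(\sqrt n)$. A two attractor estimator, reweighted or not, satisfies $\sup_{\mu,\Sigma,W}L=O_P(n^{-1/2})$ if and only if

$$k-m-\frac{\log n}{2\log(1/\rho)}\quad\text{is bounded below.} \tag{6}$$

## 5. CONCLUDING REMARKS

The results favor the MCD criterion over the MVE criterion, and they favor letting $k$ grow with $n$. At a fixed nonspherical bivariate normal distribution, about $2.04\log n$ steps are necessary and sufficient for FCH to keep its rate against $1\le m=O(\sqrt n)$ outliers. Neither a better selection rule nor the two reweighting steps can lower this number by more than a constant.

The results are asymptotic with $p$ fixed. For normal data $\rho\to0$ as $p\to\infty$, so the term $\rho^k$ matters most in low dimensions. Theorems 2 and 3 apply to well conditioned matrices, while Example 2 needs a very large condition number. The lower bounds do not cover algorithms that add other starts, such as a robust affine equivariant one.

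We have not determined whether the worst case error is finite when $m=k+1$, or when $k+1\le m\le k+3$ for the reweighted versions.

## APPENDIX

We work with the standardized cases $\Sigma^{-1/2}(x_i-\mu)$. Concentration, reweighting and the two criteria are affine equivariant, so $\Sigma$ enters only through the MB start and the location test.

The letters $c$ and $K$ denote positive constants that may change from line to line. They may depend on $p$, $g$, the bound on $|c_n-n/2|$ and any compact set named. They do not depend on $n$, $k$, $m$ or the outliers, and they depend on $\Sigma$ only when $\Sigma$ is fixed.

Assume (E2), except in the proofs of Theorem 1 i) and iii). Lemmas 1 i), 2 and 4 i) and displays (11) to (13) do not use the sign of $g'$.

### Population steps

For $\theta=(t,S)$ let

$$q_\theta(z)=(z-t)^Te^{-S}(z-t),\qquad B(\theta,v)=\{z:q_\theta(z)\le v\},\qquad \varphi(z)=(1,z,zz^T).$$

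Define $u(\theta)$ by $PB(\theta,u(\theta))=1/2$. Let $\Psi(\theta,v)$ be the parameter of the mean and covariance matrix of $P$ conditioned on $B(\theta,v)$. The population concentration step is $F(\theta)=\Psi(\theta,u(\theta))$.

**Lemma 1.** Let $\Gamma=\{z:\sum_i \gamma_i(z_i-t_i)^2\le1\}$, where subscripts denote coordinates, the $\gamma_i\ge0$ are not all zero, and $t_i=0$ if $\gamma_i=0$. Let $\nu$ and $V$ be the mean and covariance matrix of $P$ conditioned on $\Gamma$.

i) $\nu_i$ has the sign of $t_i$. If $t=0$, then $V$ is diagonal, and $\gamma_i<\gamma_j$ implies $V_{ii}>V_{jj}$.

ii) $|\nu_i|<|t_i|$ if $t_i\neq0$. If $t=0$, then $0<\gamma_i<\gamma_j$ implies $\gamma_iV_{ii}<\gamma_jV_{jj}$.

**Proof.** Given the other coordinates, $z_i$ is restricted to an interval centered at $t_i$. Its unrestricted density is even and positive, and under (E2) it is strictly decreasing in $|z_i|$. This gives both claims about $\nu_i$.

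Let $t=0$. Sign changes show that $V$ is diagonal. Let $\pi$ exchange coordinates $i$ and $j$. The integral of $z_i^2-z_j^2$ over $\Gamma\cap\pi\Gamma$ vanishes. The set $\Gamma\setminus\pi\Gamma$ has positive probability, and $(\gamma_j-\gamma_i)(z_i^2-z_j^2)>0$ on it. This proves i).

For ii), put $y_l=\sqrt{\gamma_l}z_l$ for $l=i,j$. The region is symmetric in $y_i$ and $y_j$, and the density is smaller at a point with $y_i^2>y_j^2$ than at its mirror image. So the conditional mean of $y_i^2-y_j^2$ is negative. ∎

**Lemma 2.** The maps $\Psi$, $u$ and $F$ are twice continuously differentiable. On compact sets of $(\theta,v)$ with $v>0$,

$$\Psi(\theta,v)=(\rho_1(v)t,\rho_2(v)S)+O(|\theta|^2),\qquad c|\theta|\le|\Psi(\theta,v)|\le K|\theta|, \tag{7}$$

where

$$\rho_1(v)=\frac{2vh(v)}{p\Pr(U\le v)},\qquad \rho_2(v)=\frac{2v^2h(v)}{(p+2)E[U1(U\le v)]}.$$

With $\ell_\theta=2\sqrt{u_0}\,t^Ty+u_0\,y^TSy$ and $y$ uniform on the unit sphere, as $\theta\to0$,

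$$u(\theta)-u_0=\tfrac12\beta E\ell_\theta^2+o(|\theta|^2),\qquad P[B(\theta,u_0)\triangle B(0,u_0)]=h_0E|\ell_\theta|+o(|\theta|). \tag{8}$$

**Proof.** The set $B(\theta,v)$ is the image of the unit ball under $y\mapsto t+Qy$, where $Q=\sqrt v\,e^{S/2}$. By the divergence theorem, the derivative of $\int_{B(\theta,v)}\varphi\,dP$ in the direction $(\dot t,\dot Q)$ is the surface integral

$$\det Q\int_{\|y\|=1}\varphi(t+Qy)\,g(\|t+Qy\|^2)\,y^TQ^{-1}(\dot t+\dot Qy)\,dy. \tag{9}$$

This is continuously differentiable in $(t,Q)$. Also $\partial PB(\theta,v)/\partial v>0$, so the smoothness claims follow from the implicit function theorem.

At $\theta=0$ with $v$ fixed, (9) equals $2vh(v)E[\varphi(\sqrt v y)(t^Ty/\sqrt v+y^TSy/2)]$. The identities $Eyy^T=I_p/p$ and $E[yy^T(y^TSy)]=2S/[p(p+2)]$ give the expansion in (7). After a rotation that diagonalizes $S$, Lemma 1 i) shows that $\Psi(\theta,v)\neq0$ for $\theta\neq0$. Compactness then gives the inequalities in (7).

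In direction $y$, the boundary of $B(\theta,u_0)$ has $\|z\|^2=u_0+\ell_\theta+O(|\theta|^2)$. This gives the second part of (8). Since $B(\theta,u_0)$ and $B(0,u_0)$ have equal volume, we may subtract $g(u_0)$ from the density when comparing their probabilities. Polar coordinates give

$$\tfrac12-PB(\theta,u_0)=\tfrac12\beta h_0E\ell_\theta^2+o(|\theta|^2).$$

The derivative of $PB(\theta,v)$ in $v$ at $(0,u_0)$ is $h_0$, and the first part of (8) follows. ∎

The next lemma uses the population form of the descent property of Rousseeuw and Van Driessen (1999). Put

$$G(\theta)=\min_{P\Gamma=1/2}\int_\Gamma q_\theta\,dP.$$

The minimum is attained at $B(\theta,u(\theta))$. That $G$ has a unique minimizer is the MCD uniqueness theorem of Butler, Davies and Jhun (1993).

**Lemma 3.** Let $\Theta$ be compact, and let $F^j$ be the $j$th iterate of $F$.

i) On $\Theta$, both $u(\theta)-u_0$ and $G(\theta)-G(0)$ lie between $c|\theta|^2$ and $K|\theta|^2$.

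ii) On $\Theta$, the $F^j$ have a common Lipschitz constant and $|F^j\theta|\le K\rho^j|\theta|$. If $t=0$, then also $|F^j\theta|\ge c\rho^j|\theta|$.

iii) Every compact set of nonzero points $(0,S)$ has a neighborhood on which $|F^j\theta|\ge c\rho^j$ for all $j\ge0$.

**Proof.** Write $\rho_1=\rho_1(u_0)$, and note that $\rho_2(u_0)=\rho$. The number $1/\rho_1$ is the average of $g(\|z\|^2)/g(u_0)$ over the ball $B(0,u_0)$. The number $1/\rho$ is the same average with weight $\|z\|^2$. Since $g$ is strictly decreasing, $0<\rho_1<\rho<1$. By (7) and (8),

$$F(\theta)=(\rho_1t,\rho S)+O(|\theta|^2). \tag{10}$$

If $P\Gamma=1/2$ and $\Gamma$ has conditional mean $\nu$ and covariance matrix $V$, then

$$2\int_\Gamma q_\theta\,dP=\mathrm{tr}(e^{-S}V)+q_\theta(\nu)\ge p(\det V)^{1/p},$$

with equality only when $\theta$ is the parameter of $(\nu,V)$. Hence $G(F\theta)<G(\theta)$ unless $F\theta=\theta$. By Lemma 1 ii), the only fixed point is $0$.

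Thin slabs have uniformly small probability, so $\lambda_p(V)\ge c$. Also $\|\nu\|\le K$. The last display now shows that $G$ has compact sublevel sets. A minimizer of $G$ is a fixed point, so $0$ is the unique minimizer.

We may differentiate $G$ with the minimizing set held fixed. Using (10) and $\mathrm{tr}\,S=0$, for $0\le s\le1$ we get

$$\frac d{ds}G(s\theta)=s\left[(1-\rho_1)\|t\|^2+\tfrac12\alpha_0(1-\rho)\,\mathrm{tr}\,S^2\right]+O(|\theta|^3),$$

where $\alpha_0=E(U\mid U\le u_0)/p$. This proves i) for $G$. A centered ball has more probability than any other ellipsoid of the same volume, so $u(\theta)>u_0$ for $\theta\ne0$. With (8), this proves i) for $u$.

By (10), there is a closed ball $N$ about $0$ on which $F$ is a contraction and $|F\theta|\le\rho|\theta|(1+K|\theta|)$. Take $N$ small. Since $\rho_1<\rho$, the set $N\cap\{\|t\|\le|S|\}$ is then invariant, and on it the shape component $S'$ of $F\theta$ satisfies $|S'|\ge\rho|S|(1-K|S|)$ with $K|S|\le1/2$. Orbits in $N$ decay geometrically, so the products of these correction factors are bounded away from $0$ and $\infty$.

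On a sublevel set of $G$ containing $\Theta$, the decrease $G-G\circ F$ has a positive lower bound outside $N/2$. Hence $F^{j_0}\Theta\subset N/2$ for some $j_0$. The map $F$ preserves $t=0$, and by (7) the first $j_0$ steps change $|\theta|$ by a factor between two positive constants. This proves ii).

For iii), apply this argument to the given compact set. By continuity, $F^{j_0}$ maps a small neighborhood of it into $N\cap\{\|t\|\le|S|,\ |S|\ge c\}$. ∎

### Sample steps

We use the following maximal inequality. For a suitably measurable VC subgraph class of functions $f$ with envelope $f^*$, and the empirical distribution $P_n$ of $z_1,\dots,z_n$,

$$E\sup_f|(P_n-P)f|\le K(Pf^{*2}/n)^{1/2},$$

where $K$ depends only on the VC index. See van der Vaart and Wellner (1996, Theorems 2.6.7 and 2.14.1).

Let $\mathcal Q$ consist of the sets $\{q\le0\}$ and $\{q<0\}$ for polynomials $q$ of degree at most two. It is a VC class, and $E\|z\|^4<\infty$, so

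$$\xi=\frac{m+1}n+\sup_{\Gamma\in\mathcal Q}\|(P_n-P)\varphi1_\Gamma\|=O_P(\eta). \tag{11}$$

The variable $\xi$ does not depend on $\mu$, $\Sigma$ or the positions of the outliers. The statements from here through Lemma 7 are deterministic and hold when $\xi$ is small enough. In them, $o(1)$ tends to zero with $\xi$, uniformly in everything else.

Suppose a set $H$ contains all cases in the interior of an ellipsoid $B$ and none outside $B$. Then

$$\begin{aligned}\frac1n\sum_{w\in H,\ w\text{ clean}}\varphi(w)&=P\varphi1_B+o(1),\\ \frac1n\sum_{w\in H}\varphi(w)&=P\varphi1_B+O(\xi)\quad\text{if $B$ lies in a fixed ball.}\end{aligned} \tag{12}$$

Indeed, clean cases on the boundary contribute $O(\xi)$. For every $R$, the replaced $z_i$ contribute at most $K(1+R^2)m/n+KP_n[(1+\|z\|^2)1(\|z\|>R)]$. This gives the first line. Within a fixed ball, both the replaced cases and the outliers contribute $O(m/n)$, which gives the second.

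There are constants $s_0$ and $R_0$ such that at most $n/6$ cases lie in any slab of width $2s_0$, and at most $n/6$ cases have norm above $R_0$. The median of the projections of the cases on any unit vector is $O(\xi)$. In the original coordinates these facts give

$$\|\mathrm{MED}-\mu\|\le K\xi\sqrt{\lambda_1(\Sigma)},\qquad \mathrm{MED}(\|x_i-\mathrm{MED}\|)\ge s_0\sqrt{\lambda_1(\Sigma)}. \tag{13}$$

The second bound uses a slab perpendicular to the leading eigenvector of $\Sigma$. So DGK passes the location test, for every $\Sigma$, whenever its parameter is small enough.

A *trimming step* keeps a set $H^+$ of at least $n/3$ cases with the smallest distances, and returns their mean and covariance matrix. We require that no kept case have squared distance above $\chi^2_{p,0.975}/\chi^2_{p,0.4875}$ times the $\lceil2n/3\rceil$th smallest squared distance. Concentration and reweighting steps are trimming steps. For the second RMVN step, note that the first step keeps at least $n/2$ cases, so the quantile used in rescaling lies in $[0.4875,0.975]$.

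Let $u_n(\theta)$ be the $c_n$th smallest value of $q_\theta$ over the cases.

**Lemma 4.** Let $\theta$ lie in a compact set.

i) The result $\theta^+$ of a trimming step from $\theta$ satisfies $c|\theta|-K\xi\le|\theta^+|\le K(|\theta|+\xi)$. For a concentration step, $\theta^+=F\theta+O(\xi)$. Both $u_n(\theta)$ and the sample median of $q_\theta$ equal $u(\theta)+O(\xi)$.

ii) The result of $j$ concentration steps from $\theta$ is $F^j\theta+O(\xi)$, uniformly in $j$.

**Proof.** The kept cases are cut out by some $B(\theta,v)$ with $c\le v\le K$. By (12), $\theta^+=\Psi(\theta,v)+O(\xi)$, and (7) gives the first claim. If $n/2+O(1)$ cases are kept, then $PB(\theta,v)=1/2+O(\xi)$, so $v=u(\theta)+O(\xi)$. This proves i).

Take $N$ and $j_0$ from the proof of Lemma 3. The first $j_0$ steps accumulate error $O(\xi)$. Afterwards both orbits stay in $N$, where each step multiplies the error by a fixed factor below one and adds $O(\xi)$. ∎

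**Lemma 5.** Let $H'$ be obtained by a concentration step from a parameter $\theta'$ in a compact set. Let $H$ be any set of $c_n$ cases whose covariance determinant is at most that of $H'$. Then the parameter $\theta$ of $H$ satisfies $|\theta|\le K(|\theta'|+\xi)$.

**Proof.** First consider any set $H$ of at least $n/3$ cases, with mean $t$ and covariance matrix $V$. Write $\|w\|_V=(w^TV^{-1}w)^{1/2}$ and $D(w)=\|w-t\|_V$. We claim that

$$\lambda_p(V)\ge c,\qquad D(w)\le K\ \text{ for }\|w\|\le R_0,\qquad \|t\|\le K\sqrt{\lambda_1(V)}. \tag{14}$$

The first bound follows from the slab property. Next, $\sum_HD^2\le pn$, and at least $n/6$ members of $H$ have norm at most $R_0$. One of them has $D^2\le6p$, and the second bound follows from the first. The third follows from $D(0)\le K$.

Now let $H$ be as in the lemma. Its determinant is bounded, so (14) puts $\theta$ in a compact set. Let $G_n(\vartheta)$ be $1/n$ times the sum of the $c_n$ smallest values of $q_\vartheta$. For a set of $c_n$ cases, $\min_\vartheta\sum q_\vartheta=p(c_n-1)(\det V)^{1/p}$, and the minimum is attained at the parameter of that set. Hence $G_n(\theta)\le G_n(\theta')$.

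The function $s\mapsto G_n(s\vartheta)$ is a minimum of finitely many smooth functions. Almost everywhere, its derivative is found by holding a minimizing set fixed. The polynomial $\partial q_{s\vartheta}/\partial s$ has coefficients $O(|\vartheta|)$. By (12) and Lemma 4 i), this derivative differs from that of $G(s\vartheta)$ by $O(\xi|\vartheta|)$. So on compact sets

$$G_n(\vartheta)-G_n(0)=G(\vartheta)-G(0)+O(\xi|\vartheta|).$$

Lemma 3 i) now gives $c|\theta|^2-K\xi|\theta|\le K|\theta'|^2+K\xi|\theta'|$, which implies the claim. ∎

Let $R(H)$ be the largest norm of an outlier in $H$, or $0$ if there is none.

**Lemma 6.** There is a constant $R_1$ such that a trimming step from the mean and covariance matrix of a set $H$ of at least $n/3$ cases satisfies

$$R(H^+)\le\max(R_1,R(H)/\sqrt2).$$

From any start, the concentration iterate with index $m$ lies in a fixed compact set.

**Proof.** At least $5n/6$ cases have norm at most $R_0$. So by (14), every $w\in H^+$ has $D(w)\le K$. Then $\|w\|_V\le K$ and $\|w\|^2\le K\lambda_1(V)$. Bounding $\lambda_1(V)$ by the second moments gives

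$$\lambda_1(V)\le K[1+(m/n)R(H)^2]. \tag{15}$$

For small $\xi$ it follows that $R(H^+)^2\le K+R(H)^2/4$, which gives the first claim.

Let $H_j$ be the set used for iterate $j$. If $R(H_m)>R_1$, then $R(H_0)>\dots>R(H_m)>R_1$. This would require $m+1$ outliers. So $R(H_m)\le R_1$, and (14) and (15) finish the proof. ∎

For the outliers (5), say that a set of cases has *level* $j$ if its outliers are exactly $b_1,\dots,b_j$. Write $w_\perp$ for the projection of $w$ on $e_1^\perp$.

**Lemma 7.** There is a compact set $\mathcal S$ of nonzero points $(0,S)$ with the following property. For each neighborhood $\mathcal N$ of $\mathcal S$ there is $\epsilon>0$ such that the following holds for small $\xi$ and all $a\ge1$.

Let $H$ have at least $n/3$ cases, level $j\ge1$, and mean $t$ with $\|t_\perp\|\le\epsilon$. Then a trimming step gives a set $H^+$ of level $j-1$ whose mean satisfies $\|t^+_\perp\|\le\epsilon$. If $j=1$, the parameter of $H^+$ lies in $\mathcal N$.

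**Proof.** Put $r=an^j\ge n$. Each member of $H$ has $D\le\sqrt n$. So $\|b_j\|_V\le2\sqrt n$ by (14), and $\|e_1\|_V\le2\sqrt n/r$. The first coordinate of the mean satisfies $|t_1|\le Kr/n$. By the triangle inequality,

$$\big|D(w)-\|w_\perp-t_\perp\|_V\big|\le2\sqrt n\,|w_1|/r+Kn^{-1/2}. \tag{16}$$

The outliers lie on the first axis, so $v^TVv\le K$ for unit vectors $v\perp e_1$. Together with $v^TV^{-1}v\ge1/(v^TVv)$ and (14), this gives $c\le\|v\|_V\le K$. Let $d$ be the largest distance in $H^+$. Then $d\le K$ by (14). Also $d\ge c$, because $H^+$ lies in the slab $|v^T(w-t)|\le Kd$. None of these constants depends on $\epsilon$.

For $i<j$, (16) gives $D(b_i)\le K\epsilon+Kn^{-1/2}$. This is less than $d$ if $\epsilon$ and $\xi$ are small, so $b_i$ is kept. By Lemma 6, no $b_i$ with $i\ge j$ is kept. Hence $H^+$ has level $j-1$.

Let $\Gamma=\{w:\|w_\perp-t_\perp\|_V\le d\}$. It belongs to a fixed compact family of cylinders parallel to $e_1$, whose cross sections have centers of norm at most one and semiaxes in $[c,K]$. Apply (16) on $\{|w_1|\le n^{1/4}\}$. It shows that the symmetric difference of $\Gamma$ and $\{D\le d\}$ has probability $o(1)$.

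The outliers add nothing to the sums of the last $p-1$ coordinates. So (12) gives $t^+_\perp=\nu(\Gamma)+o(1)$, where $\nu(\Gamma)$ is the conditional mean on $\Gamma$. By Lemma 1, $\|\nu(\Gamma)\|<\epsilon$ for every member of the family whose center has norm at most $\epsilon$. By compactness the maximum is below $\epsilon$. Hence $\|t^+_\perp\|\le\epsilon$ for small $\xi$.

Let $\mathcal S$ be the set of parameters of $P$ conditioned on the centered members of the family. It is compact, and by Lemma 1 i) its points are $(0,S)$ with $S\ne0$. If $j=1$, then $H^+$ is clean, and by (12) its parameter is within $o(1)$ of that of $\Gamma$. By continuity it lies in $\mathcal N$ when $\epsilon$ and $\xi$ are small. ∎

### Proofs of the theorems

Write $\theta^D_j$ and $\theta^M_j$ for the DGK and MB iterates. For clean data $\theta^D_{-1}=O(\xi)$. So Lemmas 3 and 4 give

$$\sup_j|\theta^D_j|\le K\xi\quad\text{for clean data}, \tag{17}$$

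and the location test is passed. Let $S_\Sigma$ be the trace zero part of $-\log\Sigma$. By (13), for matrices with bounded condition number,

$$\theta^M_j=F^{j+1}(0,S_\Sigma)+O(\xi)\quad\text{uniformly in }j\ge-1. \tag{18}$$

This holds with or without outliers.

**Proof of Theorem 1.** i) Here constants may depend on the clean data. Every set of $c_n$ cases contains $p+1$ clean cases, so the smallest eigenvalue of its covariance matrix is bounded below. MED is bounded and at least $c_n$ cases are clean, so the first set used by MB is bounded.

Concentration does not increase the determinant (Rousseeuw and Van Driessen 1999), and FCH never chooses a larger determinant than that of MB. Hence the eigenvalues of $C_A$ are bounded above and below. Some clean case has distance at most $\sqrt n$ from $T_A$, so $T_A$ is bounded.

More than half of the cases are clean, so the median in (1) is bounded above. At least two distinct clean cases have squared distances no larger than that median, so it is bounded away from zero.

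ii) If $\Sigma$ is spherical, both attractors are $O(\xi)$ by (17) and (18). Otherwise $\theta_k^M$ converges in probability to $\theta^*=F^{k+1}(0,S_\Sigma)\ne0$, and $u(\theta^*)>u_0$. The MVE criterion of an attractor $\theta$ is proportional to $u_n(\theta)^{p/2}$. By Lemma 4 i), CMVE chooses DGK with probability tending to one.

In both cases the parameter is $O_P(n^{-1/2})$, and Lemma 4 i) preserves this under reweighting. After the scaling (1), the standardized dispersion matrix is $e^S[u(\theta)+O(\xi)]/\chi^2_{p,0.5}$. The claim follows.

iii) Let $g$ and $h$ belong to the normal distribution. Take a smooth odd function $\psi$ supported on $[-1,1]$, with $\int_0^1\psi=0$ and $\psi'(0)>h_0/2$. For small $\epsilon>0$,

$$h_\epsilon(u)=h(u)+\epsilon\,\psi((u-u_0)/\epsilon)$$

is a density with median $u_0$. Its generator $g_\epsilon=gh_\epsilon/h$ is smooth and positive, has normal tails, and converges uniformly to $g$. Also

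$$g_\epsilon'(u_0)=g(u_0)\,[\psi'(0)/h_0-1/2]>0.$$

By (9), the corresponding maps $F_\epsilon$ and their first derivatives converge to those of $F$ uniformly on compact sets. Their ranges lie in one compact set, since sets of probability $1/2$ have bounded means and covariance eigenvalues in $[c,K]$. So for small $\epsilon$, $F_\epsilon$ has no fixed point outside $N$ and is a contraction on $N$. Its only fixed point is therefore $0$.

For a distribution with a density, an MCD functional exists, and each one is the conditional mean and covariance matrix on the ellipsoid of probability $1/2$ that it determines. See Cator and Lopuhaä (2012, Theorems 3.1 and 3.2). Each MCD functional thus gives a fixed point of $F_\epsilon$. Hence it is unique, and (E1) holds.

Fix such an $\epsilon$, and choose $\Sigma$ with $S_\Sigma\ne0$ small. By (7), $\theta^*=F_\epsilon^{k+1}(0,S_\Sigma)$ is small and nonzero. Now $\beta<0$, so (8) gives $u(\theta^*)<u_0$. Applying Lemma 4 i) $k+1$ times shows that $\theta_k^D\to0$ and $\theta_k^M\to\theta^*$ in probability. Thus CMVE chooses MB with probability tending to one. Its error stays bounded away from zero, and by Lemma 4 i) so does that of RCMVE. ∎

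In the remaining proofs, except that of Theorem 4 iii), the chosen attractor lies in a fixed compact set. Lemma 4 i) then carries both the upper and the lower bounds over to the reweighted versions.

**Proof of Theorem 2.** i) The chosen attractor has determinant at most that of DGK. Apply Lemma 5 with $\theta'=\theta^D_{k-1}$, and use (17).

ii) By Lemma 6 with $m=0$ and Lemmas 3 and 4, both attractors have norm at most $K(\rho^k+\xi)$. It remains to prove the bound $O_P(n^{-1/3})$.

Put $B_0=B(0,u_0)$ and $Z_n(\theta,v)=(P_n-P)(1_{B(\theta,v)}-1_{B_0})$. Near $(0,u_0)$, moving the arguments by at most $\delta$ changes the indicator only on a shell of probability $O(\delta)$. For each nonrandom $(\theta',v')$ near $(0,u_0)$ and each small $\delta$, the maximal inequality gives

$$E\sup_{|\theta-\theta'|+|v-v'|\le\delta}|Z_n(\theta,v)-Z_n(\theta',v')|\le K\sqrt{\delta/n}. \tag{19}$$

As in Kim and Pollard (1990, Lemma 4.1), for each $\epsilon>0$ it follows that

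$$|Z_n(\theta,v)|\le\epsilon(|\theta|+|v-u_0|)^2+O_P(n^{-2/3}) \tag{20}$$

uniformly near $(0,u_0)$. To see this, replace the last term by $Mn^{-2/3}$. By (19), the bound fails on the dyadic shell of outer radius $2^ln^{-1/3}$ with probability at most $K2^{l/2}/(\epsilon4^{l-1}+M)$. It fails on the central ball with probability at most $K/M$. The sum tends to zero as $M\to\infty$.

Almost surely, no quadric contains more than $p(p+3)/2$ clean cases. So $P_nB(\theta,u_n(\theta))=1/2+O(1/n)$. Expand $PB(\theta,v)$ about $v=u(\theta)$, and use $u_n-u=O(\xi)$. Near $\theta=0$ this gives

$$h_0[u_n(\theta)-u(\theta)]=-(P_n-P)B_0-Z_n(\theta,u_n(\theta))+O(\xi|\theta|+\xi^2+1/n). \tag{21}$$

The chosen parameter $\theta$ has $u_n(\theta)\le u_n(\theta^D_k)$. Lemmas 3 i) and 4 i) first give $|\theta|^2\le K\xi$, and hence $u_n(\theta)-u_0=O(\xi)$. Now subtract (21) at $\theta_k^D$ from (21) at $\theta$, and apply (17) and (20). The result is

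$$c|\theta|^2\le2\epsilon|\theta|^2+K\xi|\theta|+O_P(n^{-2/3}).$$

The random bounds depend only on the $z_i$. Taking $\epsilon$ small proves ii).

iii) and iv). Suppose the $\Sigma_n$ have bounded condition numbers. Put $\theta^*=F^{k+1}(0,S_{\Sigma_n})$ and $\delta_n=|\theta^*|$, and suppose that $\sqrt n\,\delta_n\to\infty$ and $\delta_n=O(n^{-1/3})$.

By (17), (18) and Lemmas 3 and 4, the pairs $(\theta_k^M,u_n(\theta_k^M))$ and $(\theta_k^D,u_n(\theta_k^D))$ are within $O_P(n^{-1/2})$ of $(\theta^*,u_0)$ and $(0,u_0)$, respectively. So (8), (19) and (21) give

$$h_0[u_n(\theta_k^M)-u_n(\theta_k^D)]=\tfrac12\beta h_0E\ell_{\theta^*}^2-Z_n(\theta^*,u_0)+o(\delta_n^2)+O_P(n^{-3/4}+\delta_nn^{-1/2}).$$

By (8), $Z_n(\theta^*,u_0)$ has variance $(1+o(1))h_0E|\ell_{\theta^*}|/n$, which is of exact order $\delta_n/n$. It is an average of bounded iid centered terms and $n\delta_n\to\infty$, so it is asymptotically normal by Lindeberg's theorem. The remainders are $o_P(\sqrt{\delta_n/n})$. Therefore

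$$\Pr(\text{CMVE chooses MB})=\Phi\left(-\frac{\beta\sqrt{nh_0}\,E\ell_{\theta^*}^2}{2\sqrt{E|\ell_{\theta^*}|}}\right)+o(1). \tag{22}$$

For iii), fix a symmetric $A$ with trace zero and $|A|=1$. Let $\Sigma_n=\exp(-\tau r_n\rho^{-k}A)$ with $0<\tau\le1$. Lemma 3 ii) gives $c\tau r_n\le\delta_n\le K\tau r_n$. The argument of $\Phi$ in (22) is at least $-K\tau^{3/2}$. When MB is chosen, $L=\delta_n(1+o_P(1))$. Taking $\tau$ small proves iii).

For iv), (10) gives $n^{1/3}\theta^*\to(0,\rho^{k+1}A)$, and (22) converges to (4). ∎

**Proof of Theorem 3.** i) Since $S_\Sigma\ne0$, (18) and Lemma 3 ii) give $|\theta^M_k|\ge c\rho^k-K\xi$.

The outlier is (5) with $m=a=1$. Let $\mathcal N$ be a bounded neighborhood of $\mathcal S$ on which Lemma 3 iii) holds. The set of all cases has level one and $t_\perp=o(1)$, so Lemma 7 gives $\theta^D_0\in\mathcal N$. By Lemma 4 ii), $|\theta^D_k|\ge c\rho^k-K\xi$. Thus both attractors obey the bound.

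ii) Whether or not the location test is passed, the chosen attractor has determinant at most that of MB. Apply Lemma 5 with $\theta'=\theta^M_{k-1}$, and then use (18) and Lemma 3 ii). ∎

**Proof of Theorem 4.** i) By Lemma 6, $\theta^D_m$ and $\theta^M_m$ lie in a fixed compact set. Lemmas 3 ii) and 4 ii), applied to the remaining $k-m$ steps, bound both attractors by $K(\rho^{k-m}+\xi)$.

ii) and iii). Use Example 2, with $\mathcal N$ as in the last proof. The DGK start is computed from all the cases, a set of level $m$ with $t_\perp=o(1)$.

In the original coordinates the outliers have norm at most $1/n$, and $\mathrm{MED}=O(\xi)$ by (13). The ball about MED that covers $c_n$ cases has radius in $[c,K]$, so it contains every outlier. In standardized coordinates, this ball differs from a centered cylinder by a set of probability $o(1)$. By (12), the set used for MB iterate $0$ has level $m$ and $t_\perp=o(1)$.

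Lemma 7 now applies repeatedly. Until the level reaches zero, iterate $j$ has level $m-1-j$ for DGK and level $m-j$ for MB.

If $1\le m\le k$, take $a=1$. Then $\theta^D_{m-1}$ and $\theta^M_m$ lie in $\mathcal N$. By Lemmas 3 iii) and 4 ii), both attractors have norm at least $c\rho^{k-m}-K\xi$. This proves ii).

If $m\ge k+2$, both attractors have positive level. If $m\ge k+4$, the level is still positive after two reweighting steps. A set of positive level has $t_1\ge a-K$, so $L\ge a-K$. The required bound on $\xi$ does not depend on $a$, and letting $a\to\infty$ proves iii). ∎

**Proof of Corollary 1.** Here $\eta=O(n^{-1/2})$. Under (6), eventually $k\ge m$, and $\rho^{k-m}=O(n^{-1/2})$. So Theorem 4 i) applies.

If (6) fails, then $\sqrt n\,\rho^{\max(k-m,0)}\to\infty$ along a subsequence. Use Theorem 4 ii) with $\min(m,k)$ outliers when $k\ge1$, and Theorem 3 i) when $k=0$. Along the subsequence, $\sqrt n\sup L\to\infty$ in probability. ∎
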